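# Lower Bounds on the Regularity Constant of Embedding under Uncertain Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—The embedding method MoDE fits angles to intervals on the edges of a data graph by gradient descent, at a rate governed by a regularity constant $\eta$. With exact distances, $\eta$ is bounded on expanders. We show that this fails for intervals, even when a perfect embedding exists and all intervals have the same, arbitrarily small, width. Let $\tau$ bound the error of an interval's midpoint relative to its half-width. On every connected bounded-degree graph with $n$ vertices, the worst-case $\eta$ is $\Omega(n^{1/k})$ for $\tau=1/k$, $k=2,3,\dots$. On a random regular graph of fixed degree at least three, it is $n^{(1+\tau)/(3-\tau)}$ up to logarithmic factors, with high probability, for each fixed $\tau\in[0,1)$. It is thus about $n^{1/3}$ even for perfectly centered intervals. For centered intervals, we construct graphs of maximum degree three with polylogarithmic $\eta$, and prove that bounded degree always forces $\eta=\Omega((\log\log n)^2)$.**

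***Index Terms*—Data Embedding, Error Bounds, Expander Graphs, Minimum-Cost Flows**

## I. Introduction

Lossy compression replaces the distance between two objects by a range of possible values. The Multi-objective 2D Embedding (MoDE) of [1] turns such ranges into bounds on angular differences, and minimizes their squared violation by a gradient method called DAE. The convergence is linear, with a rate that depends on a *regularity constant* $\eta$.

For exact distances, $\eta$ is the reciprocal of the spectral gap of the data graph. A Ramanujan graph of constant degree then gives running time $O(n\log\frac1\epsilon)$. For proper ranges, the size of $\eta$ and its relation to the spectrum are left open [1, Remark 2]. We ask whether any sparse data graph retains this scalability under uncertainty. The answer is negative, already in a very mild model.

The finiteness of $\eta$ is a form of Hoffman's error bound [2]. Such constants have general characterizations through active constraints [3], and their effect on gradient methods is well understood [4]. These results do not determine how $\eta$ grows with the graph. For centered intervals, our feasible set is the Lipschitz polytope [5]. Related inequalities on the hypercube arise in property testing [6], [7], where they are linked to routing [8].

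Closest to our lower bounds, Li and Tucci [9] built particular expanders in which shortest paths funnel one tree into another. We use the same kind of bottleneck, but must find it in a graph given in advance. Salez [10] showed that bounded-degree expansion is incompatible with nonnegative curvature, a different transport property.

Our **contributions** are: (1) a polynomial lower bound on the worst-case $\eta$ for *every* bounded-degree graph, at any fixed positive noise ratio; (2) the exact exponent for random regular graphs; and (3) for noiseless intervals, a sparse graph with polylogarithmic $\eta$, together with a proof that bounded $\eta$ is impossible at bounded degree. We know of no earlier bounds of these kinds.

### A. Notation

The graph $G=(V,E)$ is connected, with $n\ge3$ vertices, maximum degree $d$, diameter $D$, and incidence matrix $\mathsf A$. Graph distance is $\rho$, and $B(X,r)$ is the set of vertices within distance $r$ of $X$. Each edge yields two opposite *arcs*. For an arc $e=(x,z)$, we put $\Delta_e\theta:=\theta_z-\theta_x$. We write $\|\cdot\|$ for the Euclidean norm and $s_+:=\max(s,0)$. "With high probability" (w.h.p.) refers to $n\to\infty$. Implied constants may depend on $d$ and $\tau$ when these are fixed.

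## II. Problem Formulation

Given bounds $\boldsymbol\ell\le\mathbf u$ on the edges, MoDE minimizes
$$f(\theta)=\tfrac12\operatorname{dist}^2(\mathsf A\theta;[\boldsymbol\ell,\mathbf u])$$
by the DAE iteration $\theta^{(t+1)}=\theta^{(t)}-\frac1{2d}\nabla f(\theta^{(t)})$. Let $\mathcal S$ be the set of minimizers. The least regularity constant valid at all points is
$$\eta:=\sup_{\theta\notin\mathcal S}\frac{\operatorname{dist}(\theta;\mathcal S)}{\|\nabla f(\theta)\|}.\tag{1}$$

**Definition 1** (Noise ratio). Let $0\le\tau<1$. An instance has *noise ratio* $\tau$ if
$$\boldsymbol\ell=\mathsf A\theta^\circ+\delta(\xi-\mathbf 1),\qquad \mathbf u=\mathsf A\theta^\circ+\delta(\xi+\mathbf 1)$$
for some true angles $\theta^\circ$, half-width $\delta>0$, and errors $\xi\in[-\tau,\tau]^E$. We denote by $\eta_\tau(G)$ the supremum of $\eta$ over these instances.

Clearly $\eta_\tau(G)$ is nondecreasing in $\tau$. Substituting $\theta^\circ+\delta\theta$ for $\theta$ and dividing $f$ by $\delta^2$ changes neither $\eta$ nor the iteration. The objective becomes
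$$f(\theta)=\frac12\sum_{\text{arcs }e}(\Delta_e\theta-c_e)_+^2,\tag{2}$$
where the two arcs of an edge with error $\xi_j$ have *costs* $1+\xi_j$ and $1-\xi_j$. For any positive costs $c$, we write $\eta(c)$ for the constant of (2).

**Remark 1** (The model is mild). The truth lies strictly inside every interval, and all measurements are equally precise. Moreover, $\eta$ depends on neither $\theta^\circ$ nor $\delta$. We may therefore take distinct points on a quarter of the unit circle, order them by angle, and choose $\delta$ so small that all bounds lie in $[0,\pi]$, as they do in [1]. Our bounds on $\eta$ hold for such data, however narrow the intervals are.

## III. Main Results

All proofs are in the appendix. The first theorem applies to every choice of data graph.

**Theorem 1** (Every graph). *For every integer $k\ge2$ and every $\tau\in[1/k,1)$,*
$$\eta_\tau(G)\ \ge\ \frac12\left\lfloor\frac{n^{1/k}}{2d}\right\rfloor .$$

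On random regular graphs, whose spectral gap is nearly optimal, we determine the exponent.

**Theorem 2** (Random and high-girth graphs). *Fix $d\ge3$.*

*(a) Fix $\tau\in[0,1)$ and let $\alpha:=\frac{1+\tau}{3-\tau}$. There is a constant $C$ such that a uniformly random $d$-regular graph satisfies, w.h.p.,*
$$\frac{n^\alpha}{C\log^2n}\ \le\ \eta_\tau(G)\ \le\ Cn^\alpha\log^2n .$$

*(b) Every $d$-regular graph of girth $g$ has $\eta_0(G)\ge\frac14(d-1)^{\lfloor(g-3)/4\rfloor}$.*

The bipartite Ramanujan graphs of [11] have girth at least $\frac43\log_{d-1}n-1$. By (b), they have $\eta_0=\Omega(n^{1/3})$, although $\eta=O(1)$ at width zero. In particular, the extreme nonzero singular values of $\mathsf A$ cannot bound $\eta$, even without noise.

For $\tau=0$, some sparse graphs are exponentially better than these, but no bounded-degree family has bounded $\eta_0$.

**Theorem 3** (Centered intervals).

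*(a) For fixed $d$, every graph of maximum degree $d$ has $\eta_0(G)=\Omega((\log\log n)^2)$.*

*(b) For infinitely many $n$, there is an explicit graph of maximum degree $3$ with $\eta_0(G)=O(\log^4n\,\log\log n)$.*

The constant $\eta$ describes the actual worst-case behavior of DAE. The upper bound below is of a standard type [4].

**Proposition 4** (Rate of DAE). *For every instance in Definition 1, we have $\eta\ge\frac12$ and*
$$\operatorname{dist}(\theta^{(t)};\mathcal S)\le\Big(1-\frac1{2d\eta}\Big)^{t/2}\operatorname{dist}(\theta^{(0)};\mathcal S).$$
*For some $\theta^{(0)}\notin\mathcal S$, equality holds for all $t$ with $t/2$ replaced by $t$.*

**Remark 2** (Computational complexity). From the worst starting point, reducing the error by a factor $\epsilon\le\frac12$ takes $\Theta(d\eta\log\frac1\epsilon)$ iterations. At noise ratio $1/k$, DAE thus needs $\Omega(n^{1+1/k}\log\frac1\epsilon)$ operations in the worst case on every bounded-degree graph.

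Two restrictions apply. First, the slow start can be moved to the initialization $\theta^{(0)}=\mathbf 0$ of [1] by changing $\theta^\circ$, but the bounds may then leave $[0,\pi]$. Second, the lower bound concerns DAE and not every algorithm. Shortest paths for the costs in (2) have at most $\frac{1+\tau}{1-\tau}D$ arcs, so Bellman–Ford finds a feasible point in that many rounds.

## IV. Conclusion

The linear scalability of DAE under exact distances does not extend, in the worst case, to intervals on any bounded-degree family of graphs. Our exponent is sharp for random regular graphs. Two gaps remain for the *best* bounded-degree graph. At $\tau=1/k$, its exponent lies between $\frac1k$ and $\frac{k+1}{3k-1}$, for instance between $\frac12$ and $\frac35$ when $k=2$. At $\tau=0$, its constant lies between order $(\log\log n)^2$ and a power of $\log n$.

## V. Appendix: Analysis

### A. Regularity and cheapest flows

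We work with (2), so $\mathcal S=\{\phi:\Delta_e\phi\le c_e\text{ for all }e\}$. For $\phi\in\mathcal S$, let $T(\phi)$ be the set of *tight* arcs, where equality holds.

A *flow* is a nonnegative vector $y$ on the arcs. Its *demand* $v\in\mathbb R^V$ is inflow minus outflow, so $\langle v,\theta\rangle=\sum_ey_e\Delta_e\theta$. A flow is *cheapest* if it minimizes $\langle c,y\rangle$ for its demand. A *potential* for $v\perp\mathbf 1$ is a maximizer of $\langle v,\cdot\rangle$ over $\mathcal S$. Linear programming duality and flow decomposition give two standard facts.

- **(F1)** Potentials exist. A point $\phi\in\mathcal S$ is a potential for $v$ if and only if $T(\phi)$ supports a flow with demand $v$. In that case, these flows are exactly the cheapest ones.
- **(F2)** A cheapest flow has no directed cycle. It is a weighted sum of $c$-shortest paths from $\{v<0\}$ to $\{v>0\}$, and the paths starting or ending at $x$ have total weight $|v_x|$.

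Let $\mathcal E(v)$ be the least value of $\|y\|^2$ over cheapest flows with demand $v$. The next lemma specializes the usual duality for Hoffman constants [2], [3].

**Lemma 5** (Flow formula). *For all positive costs,*
$$\eta(c)=\max_{\theta\notin\mathcal S}\frac{\operatorname{dist}^2(\theta;\mathcal S)}{2f(\theta)}=\sup_{0\ne v\perp\mathbf 1}\frac{\mathcal E(v)}{\|v\|^2}.\tag{3}$$
*Moreover, there are $\phi\in\mathcal S$ and a unit vector $v$ such that, for all small $\lambda>0$, the point $\theta=\phi+\lambda v$ satisfies*
$$\operatorname{dist}(\theta;\mathcal S)=\lambda,\qquad 2f(\theta)=\lambda^2/\eta(c),\qquad\nabla f(\theta)=\lambda v/\eta(c).\tag{4}$$

*Proof.* Let $H$ be the supremum of the middle ratio in (3). Take $\theta\notin\mathcal S$ with projection $\phi$ onto $\mathcal S$, and put $v=\theta-\phi$. Then $v$ lies in the normal cone at $\phi$, which consists of the demands of flows on $T(\phi)$. Also,
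$$2f(\theta)\ge\sum_{e\in T(\phi)}(\Delta_ev)_+^2.\tag{5}$$
For any $v$ in this cone, $\operatorname{dist}(\phi+v;\mathcal S)=\|v\|$, and (5) is an equality when $v$ is short enough.

Hence $1/H$ is the minimum of the right side of (5) over finitely many sets $T(\phi)$ and the unit vectors of their cones. This minimum is attained. It is positive because $\phi+\lambda v\notin\mathcal S$. The differentiable function $2Hf-\operatorname{dist}^2(\cdot\,;\mathcal S)$ is nonnegative and vanishes on an initial part of the minimizing ray, so its gradient vanishes there. This gives (4) with $H$ in place of $\eta(c)$, and thus $\eta(c)\ge H$.

For any $\theta$ and any $\phi\in\mathcal S$,
$$\langle\nabla f(\theta),\theta-\phi\rangle=\sum_e(\Delta_e\theta-c_e)_+(\Delta_e\theta-\Delta_e\phi)\ge2f(\theta).\tag{6}$$
Taking $\phi$ to be the projection of $\theta$ gives $\|\nabla f(\theta)\|\ge\operatorname{dist}(\theta;\mathcal S)/H$. Thus $\eta(c)=H$.

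Return to $\theta,\phi,v$ as in (5), and let $y$ attain $\mathcal E(v)$. By (F1), $y$ is supported on $T(\phi)$, so
$$\|v\|^2=\sum_ey_e\Delta_ev\le\sqrt{\mathcal E(v)\cdot2f(\theta)}.$$
This shows $H\le\sup_v\mathcal E(v)/\|v\|^2$.

Conversely, fix $0\ne v\perp\mathbf 1$, a potential $\phi$, and $y$ attaining $\mathcal E(v)$. Since $y$ has minimum norm among flows on $T(\phi)$ with demand $v$, the KKT conditions give $z\in\mathbb R^V$ with $y_e=(\Delta_ez)_+$ on $T(\phi)$. Then $\langle v,z\rangle=\|y\|^2$, and $2f(\phi+\lambda z)=\lambda^2\|y\|^2$ for small $\lambda>0$. As $\phi$ maximizes $\langle v,\cdot\rangle$ over $\mathcal S$, we have $\operatorname{dist}(\phi+\lambda z;\mathcal S)\ge\lambda\|y\|^2/\|v\|$. Therefore $H\ge\mathcal E(v)/\|v\|^2$. □

*Proof of Proposition 4.* A unit flow on an arc of least cost is the only cheapest flow for its demand, so (3) gives $\eta\ge\frac12$. Since $\|\mathsf A\|^2\le2d$, we have $\|\nabla f\|^2\le4df$. With (6), it follows that one step decreases $\operatorname{dist}^2(\theta;\mathcal S)$ by at least $f(\theta)/d$. By (3), this is at least $\operatorname{dist}^2(\theta;\mathcal S)/(2d\eta)$. On the ray in (4), each step multiplies $\lambda$ by exactly $1-1/(2d\eta)$. □

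From now on, put $\kappa:=\frac{1+\tau}{1-\tau}$, so that $1/\alpha=1+2/\kappa$.

**Lemma 6** (Arbitrary costs). *$\eta_\tau(G)$ is the supremum of $\eta(c)$ over all arc costs in $[1,\kappa]$.*

*Proof.* Rescaling $c$ does not change $\eta(c)$, so consider costs in $[1-\tau,1+\tau]$. These include the costs arising from Definition 1.

Conversely, fix such costs, a demand $v$, and a potential $\phi$. On each edge, choose an arc $e$ with $\Delta_e\phi\ge0$, keep its cost, and give its reverse the cost $2-c_e$. The new costs arise from Definition 1. The point $\phi$ remains feasible with the same tight arcs, so $\mathcal E(v)$ is unchanged by (F1). Apply (3). □

### B. Polynomial lower bounds

**Lemma 7** (Two trees). *Fix a breadth-first spanning tree with root $a$, and write $|x|:=\rho(a,x)$. Let $U\ni a$ and $W$ be the vertex sets of disjoint subtrees, each with at least $M$ vertices. Let $e$ be the tree edge joining the top vertex $b$ of $W$ to its parent. Suppose that every path in $G$ from any $u\in U$ to any $w\in W$ that avoids $e$ has more than $(|u|+|w|)/\kappa$ edges. Then $\eta_\tau(G)\ge M/2$.*

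*Proof.* Let $P$ be the tree path from $a$ to $b$. Give cost $1$ to the tree arcs within $U$ that point toward $a$, and to the tree arcs within $P$ or $W$ that point away from $a$. Give cost $\kappa$ to all other arcs. The tree route from $u\in U$ through $a$ to $w\in W$ costs $|u|+|w|$.

We claim that every $c$-shortest path $\pi$ from $u$ to $w$ uses $e$. For $\kappa=1$, this is immediate from the hypothesis. Let $\kappa>1$, and suppose that $\pi$ avoids $e$.

If $\pi$ visits some $p\in P\setminus\{b\}$, its remainder must cost exactly $|w|-|p|$. Every arc of the remainder then has cost $1$ and increases the depth. So the remainder is the tree path from $p$ to $w$, which uses $e$. Hence $\pi$ avoids $P\setminus\{b\}$.

Let $w'$ be the first vertex of $\pi$ in $W$, and let $u'$ be the last vertex of $U$ before it. All arcs between them cost $\kappa$. Thus $\pi$ costs more than
$$(|u|-|u'|)+(|u'|+|w'|)+(|w|-|w'|)=|u|+|w|,$$
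a contradiction.

Now place demand $-1$ on $\lceil M\rceil$ vertices of $U$ and $+1$ on equally many vertices of $W$. By (F2), every cheapest flow sends $\lceil M\rceil$ units along one arc of $e$. Hence $\mathcal E(v)/\|v\|^2\ge M/2$, and Lemmas 5 and 6 apply. □

*Proof of Theorem 1.* We may take $\tau=1/k$, so $\kappa=1+\frac2{k-1}$. Let $M=\lfloor n^{1/k}/(2d)\rfloor$, and assume $M\ge1$.

Let $r$ be the least radius for which some ball $B(a,r)$ has at least $2M$ vertices. By minimality, every ball of radius $r$ has at most $1+d(2M-1)\le2dM$ vertices. Consequently, every ball of radius $(k-1)r$ has at most $(2dM)^{k-1}$ vertices.

Take a breadth-first tree rooted at $a$. While at least $M$ vertices remain, choose a deepest vertex whose remaining subtree has at least $M$ vertices, and remove that subtree. Each such *piece* has at most $1+d(M-1)\le dM$ vertices. The number of pieces is therefore at least
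$$\lfloor n/(dM)\rfloor\ge2(2dM)^{k-1}.$$

Call $u\in B(a,r)$ *good* for a piece if $B(u,(k-1)|u|)$ misses that piece. Each $u$ is good for at least half of the pieces. Hence some piece $W$ has a set $U$ of at least $M$ good vertices, and $U\cap W=\emptyset$.

Since $k\ge2$, the ball associated with the parent of $u$ is contained in the ball associated with $u$. So $U$ is closed under taking parents, and forms a subtree containing $a$. For $u\in U$ and $w\in W$, we have $\rho(u,w)>(k-1)|u|$, whence
$$|u|+|w|\le2|u|+\rho(u,w)<\kappa\rho(u,w).$$
Lemma 7 completes the proof. □

For regular graphs, write $q:=d-1$. We generate a random regular graph by pairing $dn$ half-edges uniformly. For fixed $d$, the result is simple with probability bounded away from zero, so statements that hold w.h.p. transfer to the uniform model [12].

*Proof of the lower bounds in Theorem 2.* Fix $r\ge0$ and put $s=\lceil(2r+1)/\kappa\rceil\ge1$. Call a non-backtracking walk $Q$ with $r+1$ edges *clean* if it is a simple path and no path of length at most $r+s$, edge-disjoint from $Q$, joins two distinct vertices of $Q$. A clean walk has the following property:

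$(*)$ Every path of length at most $r+s$ between two vertices of $Q$ is a subpath of $Q$.

Fix an edge $e=\{a,b\}$. There are $q^r$ non-backtracking walks with $r+1$ edges that begin with $(b,a)$, and $q^r$ that begin with $(a,b)$. Suppose at least half of each kind are clean. Let $U$ be the union of the clean walks of the first kind, with $b$ removed. Let $W$ be the union of those of the second kind, with $a$ removed.

By $(*)$, each clean walk, from $a$ onward, is the unique shortest path to its endpoint. Hence $U$ and $W$ are disjoint subtrees of any breadth-first tree rooted at $a$, and each has at least $q^r/2$ vertices.

A path of length at most $s$ from $u\in U$ to $W$ that avoids $e$ could be continued to $b$ within $r$ steps, still avoiding $e$. This contradicts $(*)$. Since $|u|+|w|\le2r+1$, Lemma 7 gives
$$\eta_\tau(G)\ge q^r/4.\tag{7}$$

For (b), we have $s=2r+1$, and every walk is clean if $g\ge4r+3$. Take $r=\lfloor(g-3)/4\rfloor$.

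For (a), take $r=\lfloor\log_q(n^\alpha/\log^2n)\rfloor$, so that $q^{r+s}=O(n/\log^{2+4/\kappa}n)$. Let $e$ be the edge at a fixed half-edge. Specify a walk $Q$ of either kind by its $r$ successive choices, and expose it. It fails to be simple with probability $O(r^2/n)$.

Given a simple $Q$, explore from one of its vertices to depth $r+s$ without using edges of $Q$. This makes $O(q^{r+s})$ pairings, each of which lands on $Q$ with probability $O(r/n)$. By a union bound over the vertices of $Q$, the walk fails to be clean with probability $O(r^2q^{r+s}/n)=o(1)$. By Markov's inequality, w.h.p. at least half of the walks of each kind are clean, and (7) applies. □

### C. The matching upper bound

For $\phi\in\mathcal S$, the *ancestors* of a vertex $o$ are the vertices that reach $o$ along tight arcs. Its *descendants* are those reached from $o$ along tight arcs. Both sets include $o$.

**Lemma 8** (Few ancestors or few descendants). *Let the costs lie in $[1,\kappa]$. Suppose that, for every $\phi\in\mathcal S$, each vertex has at most $m$ ancestors or at most $m$ descendants. Then $\eta(c)\le\kappa Dm$.*

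*Proof.* Take a cheapest flow $y$ with demand $v$ and potential $\phi$, and decompose it by (F2). Every path is tight and has at most $\kappa D$ arcs. Let $y_{e,x}\le|v_x|$ be the weight of the paths that start at $x$ and use $e$. If the tail of $e$ has at most $m$ ancestors, then
$$y_e^2\le m\sum_xy_{e,x}^2\le m\sum_x|v_x|\,y_{e,x}.$$
Since $\sum_ey_{e,x}\le\kappa D|v_x|$, these arcs contribute at most $\kappa Dm\sum_{v_x<0}v_x^2$ to $\|y\|^2$. Grouping paths by their final vertex shows in the same way that the other arcs contribute at most $\kappa Dm\sum_{v_x>0}v_x^2$. Apply (3). □

The next lemma adapts the neighborhood-growth argument of [13] to pairs of sets.

**Lemma 9** (Large sets are close). *Fix $d\ge3$ and $\beta\in(0,1)$. There is $C=C(d,\beta)$ such that, for any integer sequence $\log n\le M\le n^\beta$, w.h.p. all $M$-element vertex sets $U,W$ of a random $d$-regular graph satisfy*
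$$q^{\rho(U,W)}\le C\,\frac{n\log n}{M}.$$

*Proof.* Put $\beta'=(3+\beta)/4$ and $\varepsilon=C_0/\log n$. For $t\le n^{\beta'}$, the probability that some $t$ vertices span more than $(1+\varepsilon)t$ edges is at most
$$\binom nt\,2^{dt}\Big(\frac{2t}n\Big)^{(1+\varepsilon)t}\le\Big(3\cdot2^{d+1}\Big(\frac{2t}{n}\Big)^{\varepsilon}\Big)^t\le2^{-t}$$
for a large constant $C_0$. Here $2^{dt}$ bounds the choices of one half-edge from each spanned edge. So w.h.p. no set of size $t\in[\log n,n^{\beta'}]$ spans more than $(1+\varepsilon)t$ edges. Call this event $\mathcal A$.

Assume $\mathcal A$, let $|U|=M$, and put $t_j=|B(U,j)|\le3Mq^j$. Every edge that meets $B(U,j)$ is spanned by $B(U,j+1)$. As long as $t_{j+1}\le n^{\beta'}$, this gives $(1+\varepsilon)t_{j+1}\ge(q-\varepsilon)t_j$. Over $O(\log n)$ steps, the loss relative to growth by $q$ is a constant factor. Hence $t_j\ge c_1Mq^j$ in this range, where $c_1=c_1(d,\beta)\in(0,1]$.

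Let $h=\sqrt{6dnM\log n}$, and let $J$ be least with $c_1Mq^J\ge2h$. Then $t_J=O(h)=o(n^{\beta'})$, so the growth bound applies up to $J$. The number of edges leaving $B(U,J)$ is therefore at least $(d-2-2\varepsilon)t_J\ge h$.

Now fix $U,W$, without conditioning on $\mathcal A$. Expose all pairings at vertices of $B(U\cup W,J-1)$. This determines $B(U,J)$ and $B(W,J)$. Call the pair *bad* if these two sets are disjoint, each has at least $h$ unexposed half-edges, and no edge joins them. Pairing the unexposed half-edges of the first set one at a time gives
$$\Pr[\text{bad}]\le\Big(1-\frac h{dn}\Big)^{h/2}\le n^{-3M}.$$
There are at most $n^{2M}$ pairs, so w.h.p. none is bad. On $\mathcal A$, any pair with $\rho(U,W)>2J+1$ is bad. Finally, $q^{2J+1}=O(h^2/M^2)=O(n\log n/M)$. □

*Proof of the upper bound in Theorem 2(a).* Apply Lemma 9 with $\beta=(1+\alpha)/2$ and $M=\lceil C_1(n\log n)^\alpha\rceil$. Suppose that, for some costs in $[1,\kappa]$ and some $\phi\in\mathcal S$, a vertex $o$ has more than $2M$ ancestors and more than $2M$ descendants.

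For $R=\lfloor\log_q(M/3)\rfloor$, the ball $B(o,R)$ has at most $M$ vertices. Choose sets $U$ of $M$ ancestors and $W$ of $M$ descendants outside it. For $u\in U$ and $w\in W$,
$$2(R+1)\le\phi_w-\phi_u\le\kappa\rho(u,w).$$
Lemma 9 gives $(M/3)^{2/\kappa}\le Cn\log n/M$, and hence $M^{1/\alpha}\le9Cn\log n$. This is false for a large constant $C_1$.

Lemmas 6 and 8 now yield $\eta_\tau(G)\le2\kappa DM$. Since $D=O(\log n)$ w.h.p. [13], the bound follows. □

### D. Centered intervals

Here all costs equal $1$. For the lower bound, we show that a small $\eta_0$ forces exponentially many midpoints at every scale. Over many scales, this produces more shortest paths than the degree permits.

**Lemma 10** (Many midpoints). *Let $L=\lceil\sqrt{2d\,\eta_0(G)}\,\rceil$. If $\rho(a,b)=2JL$ for an integer $J\ge1$, then at least $2^J/(2JL+1)$ vertices are at distance $JL$ from both $a$ and $b$.*

*Proof.* Define the layers $I_t=\{z:\rho(a,z)=t,\ \rho(z,b)=2JL-t\}$. A path is *forward* if it moves through consecutive layers in increasing order. Forward paths are tight at $\phi=\rho(a,\cdot)\in\mathcal S$. Conversely, a tight path whose endpoints lie in the layers extends to a shortest path from $a$ to $b$, so it is forward.

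For $j=0,\dots,J$, we construct a random forward path from $I_{jL}$ to $I_{(2J-j)L}$. Let $\mu^j_t\in\mathbb R^V$ be the law of its vertex in $I_t$, and put $Q_j=\sum_t\|\mu^j_t\|^2$. Start with a fixed shortest path, so $Q_0=2JL+1$. Given stage $j<J$, set
$$v=\sum_{i=0}^{L-1}\big(\mu^j_{(2J-j)L-i}-\mu^j_{jL+i}\big).$$
The $2L$ layers involved are distinct, so $\|v\|^2\le Q_j$. Subpaths of the random path route $v$ along tight arcs, so $\phi$ is a potential for $v$. By (3), some cheapest flow $y$ with demand $v$ has $\|y\|^2\le\eta_0(G)Q_j$.

By (F1) and (F2), $y$ consists of forward paths of total weight $L$. Each crosses all layers from $(j+1)L$ to $(2J-j-1)L$. Choose one with probability proportional to its weight, and trim it to these layers. This defines stage $j+1$.

For $z\in I_t$ in one of these layers, $L\mu_t^{j+1}(z)$ is the flow entering $z$, along at most $d$ arcs. By Cauchy–Schwarz,
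$$Q_{j+1}\le d\|y\|^2/L^2\le Q_j/2.$$
Finally, $1/|I_{JL}|\le Q_J\le(2JL+1)2^{-J}$. □

*Proof of Theorem 3(a).* For $R\le D$, let $Z(R)$ be the least number of shortest paths between two vertices at distance $R$. Splitting paths at their midpoints and using Lemma 10 gives
$$Z(2JL)\ge Z(JL)^2\,\frac{2^J}{4JL}\qquad\text{whenever }2JL\le D.$$
Put $z_i=2^{-i}\log_2Z(2^iL)$. Then $z_0\ge0$ and
$$z_{i+1}\ge z_i+\frac12-\frac{i+2+\log_2L}{2^{i+1}}.$$
If $D\ge L$, summing up to $m=\lfloor\log_2(D/L)\rfloor$ yields $z_m\ge m/2-3-\log_2L$. On the other hand, $Z(R)\le d^R$ gives $z_m\le L\log_2d$. Therefore
$$\log_2D\le2L\log_2d+3\log_2L+7,$$
which also holds when $D<L$. Since $D\ge\log_dn-1$, we obtain $L=\Omega(\log\log n)$. The result follows from $\eta_0(G)\ge(L-1)^2/(2d)$. □

The construction starts from the $N$-dimensional hypercube $\mathcal Q_N$. The next proof combines coordinatewise smoothing, as in [6], with an energy comparison in the spirit of [7].

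**Lemma 11** (Hypercube). $\eta_0(\mathcal Q_N)\le\frac12$.

*Proof.* Write $f=\sum_if_i$, where $f_i$ collects the edges in direction $i$. Then $\|\nabla f_i\|^2=4f_i$. On each edge in direction $i$, the map $\theta\mapsto\theta-\frac12\nabla f_i(\theta)$ keeps the sum of the two values and clips their difference to $[-1,1]$.

Consider a square with directions $i\ne j$, and write its two differences in direction $j$ as $m+h$ and $m-h$. The map preserves $m$. It does not increase $|h|$, because clipping is $1$-Lipschitz. By convexity of $s\mapsto(|s|-1)_+^2$, it does not increase $f_j$.

Convexity of $f_j$ now implies $\langle\nabla f_i,\nabla f_j\rangle\ge0$, so $\|\nabla f\|^2\ge4f$. At the points in (4), $\|\nabla f\|^2=2f/\eta_0(\mathcal Q_N)$, which proves the claim. □

*Proof of Theorem 3(b).* Let $N=2^p$ with $p\ge2$. For each vertex $x$ of $\mathcal Q_N$ and each direction $i$, take a complete binary tree $T_{x,i}$ with leaves $1,\dots,N$. For $i\ne j$, join leaf $j$ of $T_{x,i}$ to leaf $i$ of $T_{x,j}$. For each cube edge $\{x,x'\}$ in direction $i$, add a vertex, called a *port*, adjacent to the roots of $T_{x,i}$ and $T_{x',i}$. This graph has maximum degree $3$ and $n=\Theta(N^22^N)$ vertices.

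The *cell* $C_x$ consists of the $N$ trees at $x$ and their ports, and has $2N^2$ vertices. Cells meet only in ports. Within a cell, any two distinct ports are at distance exactly $\Lambda:=2p+3$, and the diameter is at most $2\Lambda$.

Fix a demand $v$ and put $V_x=\sum_{z\in C_x}|v_z|$. Each vertex lies in at most two cells, so $\sum_xV_x^2\le4N^2\|v\|^2$. Decompose a cheapest flow by (F2), and cut its paths at the ports. Each segment lies in one cell and has length at most $2\Lambda$.

If a path visits at least two ports, call the part between its first and last port its *middle*. A middle consists of $t\ge1$ segments of length $\Lambda$, in cells $x_1,\dots,x_t$, with consecutive indices equal or adjacent in the cube. Every segment outside a middle contains an endpoint of its path, so such segments in $C_x$ have total weight at most $V_x$.

Let $a_x$ and $b_x$ be the total weights of the middles with $x_1=x$ and with $x_t=x$, respectively. A path counted in $a_x$ starts in $C_x$ or in one of the $N$ adjacent cells. Assign it to one such cell $C_{x'}$. This gives $a_x=\sum_{x'}a_{x',x}$, with at most $N+1$ nonzero terms and $\sum_xa_{x',x}\le V_{x'}$. Thus
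$$\|a\|^2\le(N+1)\sum_{x'}V_{x'}^2=O(N^3)\|v\|^2,$$
and likewise for $b$.

By Lemma 11 and (3), the cube has a cheapest flow $Y$ with demand $b-a$ and $\|Y\|^2=O(N^3)\|v\|^2$. The walks $x_1,\dots,x_t$ route the same demand, each with at most $t-1$ arcs. Hence the total cost of the middles is at least $\Lambda(\|Y\|_1+\|a\|_1)$.

Decompose $Y$ into paths, and add a one-vertex path of weight $\min(a_x,b_x)$ at each $x$. The total starting and ending weights at $x$ are now $a_x$ and $b_x$. Splitting paths as needed, give each an entry port in its first cell and an exit port in its last cell, so that every port has the same entry and exit weights as it had for the middles.

A cube path with $t'$ vertices lifts to a walk of length at most $t'\Lambda$ between its assigned ports, with one segment in each of its cells. Replace the middles by these walks. The demand is unchanged, and the walks cost at most $\Lambda(\|Y\|_1+\|a\|_1)$. So the resulting flow $y$ is again cheapest.

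Inside $C_x$, the flow $y$ is a sum of paths of length at most $2\Lambda$. Their total weight is at most $V_x+a_x+Y^{\rm in}_x$, where $Y_x^{\rm in}$ is the inflow of $Y$ at $x$. Since $\sum_x(Y_x^{\rm in})^2\le N\|Y\|^2$,
$$\|y\|^2\le2\Lambda\sum_x(V_x+a_x+Y_x^{\rm in})^2=O(N^4\log N)\|v\|^2.$$
As $N=\Theta(\log n)$, the result follows from (3). □
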